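# Sharp Recovery Guarantees for Low-Rank Tensors Based on Fractional Regularization with the Ky Fan $p$-$k$ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies low-rank tensor recovery with the ratio of the tensor nuclear norm to the tensor Ky Fan $p$-$k$ norm (TNPK). For $p=1$, Fan et al. proved that a tensor of tubal rank $r\ge k$ and ratio $\rho$ is a local minimizer under the null space property (NSP) with constant $s<1/(\rho+1)$. We prove that, for every $p$, it is the unique global minimizer whenever $s<1$ and $s(\rho-1)<1$. This threshold is sharp for every tensor, and we also find the sharp local threshold. For $p=1$ we give a necessary and sufficient condition for uniform recovery. For $n\times n\times n_3$ tensors, we show that the optimal number of measurements has order $n_3n\min\{n,r^2/k^{\min\{1,2/p\}}\}$. Finally, since entrywise sampling violates the NSP, we prove a separate local guarantee for tensor completion.

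## I. Introduction

Color images, spectral images and videos are stored as third-order tensors, and often only a few linear measurements of them are available. Recovery then relies on a prior such as low tubal rank, which is defined through the tensor singular value decomposition (t-SVD) [2]. The usual convex surrogate for this rank is the tensor nuclear norm (TNN) [3].

Fan, Zhang, Wang, Zhao and Huang [1] proposed the scale-invariant model
$$\min_{\mathcal Z\ne\mathcal O}\ \frac{\|\mathcal Z\|_*}{\|\mathcal Z\|_{p,k}}\quad\text{s.t.}\quad F(\mathcal Z)=F(\mathcal X),\tag{1}$$
where $F$ is linear and $\mathcal X\neq\mathcal O$ is the unknown tensor. The objective is called TNPK, or TNK when $p=1$. Two parameters of $\mathcal X$ govern the analysis:
$$\rho=\frac{\|\mathcal X\|_*}{\|\mathcal X\|_{p,k}},\qquad \kappa=\frac{\|\mathcal X\|_*\,\sigma_1(\mathcal X)^{p-1}}{\|\mathcal X\|_{p,k}^p}.\tag{2}$$
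They satisfy $1\le\kappa\le\rho$, with $\kappa=\rho$ for $p=1$. The main theorem of [1] treats $p=1$ and $k\le r=\operatorname{rank}_t(\mathcal X)$. It states that $\mathcal X$ is a local minimizer of (1) if $F$ has the NSP of order $r$ with constant
$$s<\frac{1}{\rho+1}.\tag{3}$$

This theorem does not identify the best constant, the operators that actually succeed, or the number of measurements required. Its hypothesis also fails for every completion problem with a missing entry. Our contributions are the following.

- We determine the sharp NSP thresholds for all $p$. Within the range $s<1$, they are $1/(\rho-1)$ for global optimality and $1/(\kappa-1)$ for local optimality.
- For TNK, we give an explicit necessary and sufficient condition for uniform recovery. It shows that all tensors of tubal rank at most $r$ are local minimizers exactly when all of them are global minimizers.
- We determine the number of measurements needed for uniform recovery up to absolute constants. The lower bound holds for every linear operator.
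- We prove local optimality under random entrywise sampling, and show that the factor $\kappa^2$ in the sampling rate is necessary.

Section II discusses earlier work. Section III fixes notation and proves the perturbation inequality on which the analysis rests. Sections IV and V state the recovery and completion theorems, Section VI gives examples, and Section VII concludes. The longer proofs are in the appendices.

## II. Related Work

### A. Difference-based regularization

Penalties that subtract one norm from another include $\ell_1-\ell_2$ [4] and truncated norms. Chen and Li [5] analyze the latter through truncated null space conditions. Since Dinkelbach [6], ratios have been studied through such differences, and we likewise work with $\|\cdot\|_*-\rho\|\cdot\|_{p,k}$. For the nuclear norm alone, Oymak and Hassibi [7] obtained the exact null space condition. Our difference puts negative weights on the leading singular values, so it needs another perturbation inequality.

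### B. Fractional-based regularization

For $\ell_1/\ell_2$, Rahimi et al. [8] proved local optimality of $r$-sparse vectors with NSP constant $1/(r+1)$. Xu et al. [9] introduced $\kappa$ and obtained the constant $1/(2\kappa+1)$ under an additional dynamic range condition. The best constant we know of is $1/(\kappa+1)$, proved for $\ell_1/\ell_p$ by Yu and Huang [10, Theorem 3.2]. Zheng et al. [11] carried the NSP analysis to the tensor nuclear-to-Frobenius ratio.

Sufficient conditions for global optimality of vectors are known in terms of norm ratios on the null space [9], [10], [12] and restricted isometries [10], [13]. Measurement upper bounds appear in [9], [10]. The proof in [1] does not really need the perturbation to be small, so global optimality under (3) can be extracted from it. The NSP arguments in [1] and [10] estimate numerator and denominator separately, which produces the term $+1$. We estimate them jointly.

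## III. Notations and Preliminaries

Tensors lie in $\mathbb R^{n_1\times n_2\times n_3}$. Put $n=\min\{n_1,n_2\}$ and $N=\max\{n_1,n_2\}$. We take $1\le k,r\le n$ and $1\le p<\infty$; the choice $p=\infty$ gives the same model as $k=1$. The null space of $F$ is $\mathcal N(F)$, and $C,C_0$ denote absolute constants.

The transform $L$ along the third mode is either the discrete Fourier transform (DFT) or a multiple of a real orthogonal matrix, such as the discrete cosine transform (DCT). Rescaling $L$ changes neither (1) nor the NSP, so we assume $L^*L=n_3I$. Write $\bar A^{(i)}$ for the frontal slices of $L(\mathcal A)$. The t-product $*_L$, the transpose and the t-SVD act slice by slice on these matrices [3], and $\langle\mathcal A,\mathcal B\rangle=n_3^{-1}\sum_i\langle\bar A^{(i)},\bar B^{(i)}\rangle$.

**Definition III.1 (singular values and norms [1], [3]).** Let $\sigma_j(\mathcal A)=n_3^{-1}\sum_i\sigma_j(\bar A^{(i)})$, with $\sigma_j=0$ for $j>n$. The tubal rank $\operatorname{rank}_t(\mathcal A)$ is the number of nonzero $\sigma_j(\mathcal A)$. Set
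$$\|\mathcal A\|_*=\sum_j\sigma_j(\mathcal A),\qquad \|\mathcal A\|_{p,k}=\Big(\sum_{j\le k}\sigma_j(\mathcal A)^p\Big)^{1/p},\qquad \|\mathcal A\|_{(k)}=\|\mathcal A\|_{1,k},$$
and $\|\mathcal A\|=\max_i\|\bar A^{(i)}\|$. For a nonincreasing vector $w\ge0$, set $\|\mathcal A\|_{[w]}=\sum_jw_j\sigma_j(\mathcal A)$.

Standard matrix inequalities, applied to each slice, give the following facts. The function $\|\cdot\|_{[w]}$ satisfies the triangle inequality, and $\langle\mathcal G,\mathcal A\rangle\le\|\mathcal G\|\|\mathcal A\|_*$. If every $\bar G^{(i)}$ has singular values $w$, then $\langle\mathcal G,\mathcal A\rangle\le\|\mathcal A\|_{[w]}$. Moreover,
$$\|\sigma(\mathcal A)\|_2\le\|\mathcal A\|_F\le\sqrt{n_3}\,\|\mathcal A\|_*.\tag{4}$$
The first inequality can be strict when $n_3>1$, so $\|\cdot\|_{2,n}$ is then different from the Frobenius norm.

For $\mathcal Z\ne\mathcal O$, define $g_j(\mathcal Z)=(\sigma_j(\mathcal Z)/\|\mathcal Z\|_{p,k})^{p-1}$ for $j\le k$, with $0^0=1$, and $g_j(\mathcal Z)=0$ for $j>k$. Then $g_1\le1$ and $\kappa=\rho g_1(\mathcal X)$. By Hölder's inequality,
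$$\|\mathcal A\|_{[g(\mathcal Z)]}\le\|\mathcal A\|_{p,k},\quad\text{with equality for }\mathcal A=\mathcal Z.\tag{5}$$

The next lemma is an inequality of Horn type. Such inequalities, and their proof by intersecting subspaces, are classical; see Fulton [14]. We prove directly the case that we need.

**Lemma III.1.** Let $X$, $H$ and $Z=X+H$ be complex matrices with singular values $x_j,h_j,z_j$, and let $\operatorname{rank}X\le r$. For integers $0\le a\le b\le r$ and $e=b-a$,
$$\sum_{j>b}(z_j-x_j)-\sum_{j\le a}(z_j-x_j)\ \ge\ \sum_{j>r+e}h_j-\sum_{j\le r-e}h_j.\tag{6}$$

*Proof.* Pad the matrices with zeros to size $M\times M$, where $M\ge2r$. Let $A=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}$, and form $B$ from $H$ in the same way. The eigenvalues of $A$, $B$ and $A+B$ are $\pm x_j$, $\pm h_j$ and $\pm z_j$. Fix orthonormal eigenbases, and define the following spans of eigenvectors:

- $E_+$ and $E_-$ for the eigenvalues $z_1,\dots,z_a$ and $-z_1,\dots,-z_b$ of $A+B$;
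- $P$ and $Q$ for the eigenvalues $x_1,\dots,x_r$ and $-x_1,\dots,-x_r$ of $A$;
- $R$ for the eigenvalues $-h_1,\dots,-h_M$ of $B$.

By counting dimensions, choose subspaces
$$P'\subset P\cap E_+^\perp,\qquad Q'\subset Q\cap E_-^\perp,\qquad R'\subset R\cap(E_-+P')^\perp$$
of dimensions $r-a$, $r-b$ and $M-r-e$. The space $W=E_++Q'+R'$ is orthogonal to both $E_-$ and $P'$. Write $\operatorname{tr}_W$ for the trace of the compression to $W$.

Since $E_+\subset W\subset E_-^\perp$,
$$\operatorname{tr}_W(A+B)\ge\sum_{j\le a}z_j-\sum_{j>b}z_j.$$

Split $A=A_+-A_-$ into positive semidefinite parts supported on $P$ and $Q$. Because $W\perp P'$, the compression of $A_+$ to $W$ has rank at most $a$. By interlacing, its trace is at most $\sum_{j\le a}x_j$. Also $\operatorname{tr}_WA_-\ge\operatorname{tr}_{Q'}A_-\ge\sum_{j=b+1}^rx_j$. Hence
$$\operatorname{tr}_WA\le\sum_{j\le a}x_j-\sum_{j>b}x_j.$$

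Finally, $\operatorname{tr}_{R'}B\le-\sum_{j>r+e}h_j$, and the orthogonal complement of $R'$ in $W$ has dimension at most $a+r-b=r-e$. Hence
$$\operatorname{tr}_WB\le\sum_{j\le r-e}h_j-\sum_{j>r+e}h_j.$$
The three trace bounds give (6). ∎

Given $w_1\ge\dots\ge w_r\ge0$, let $d_1\ge\dots\ge d_r$ be the numbers $|1-w_j|$ in decreasing order. With $h_j=\sigma_j(\mathcal H)$, define
$$\Delta_w(\mathcal H)=\sum_{j>2r}h_j-\sum_{j\le r}\min\{d_j,1\}(h_j-h_{2r+1-j})-\sum_{j\le r}(w_j-2)_+h_j.\tag{7}$$
Replacing $\min\{d_j,1\}$ by $1$ shows that
$$\Delta_w(\mathcal H)\ge\|\mathcal H\|_*-\sum_{j\le r}\max\{2,w_j\}h_j.\tag{8}$$

**Theorem III.1 (joint perturbation inequality).** If $\operatorname{rank}_t(\mathcal X)\le r$, then for every $\mathcal H$,
$$\|\mathcal X+\mathcal H\|_*-\|\mathcal X+\mathcal H\|_{[w]}\ \ge\ \|\mathcal X\|_*-\|\mathcal X\|_{[w]}+\Delta_w(\mathcal H).\tag{9}$$

*Proof.* Averaging over slices shows that (6) holds for tensor singular values. For $u\in(0,1)$, apply it with
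$$a=\#\{j\le r:w_j>1+u\},\qquad b=\#\{j\le r:w_j\ge1-u\}.$$
Then $r-e=\#\{j:d_j>u\}$, and (6) reads
$$\sum_j(1-\mathbf 1_{j\le a}-\mathbf 1_{j\le b})(z_j-x_j)\ge\sum_{j>2r}h_j-\sum_{j\le r}\mathbf 1_{d_j>u}(h_j-h_{2r+1-j}).$$
Integrate over $u$. For $j\le r$, the integral of $\mathbf 1_{j\le a}+\mathbf 1_{j\le b}$ is $\min\{w_j,2\}$, and that of $\mathbf 1_{d_j>u}$ is $\min\{d_j,1\}$. Subtracting the triangle inequality $\sum_{j\le r}(w_j-2)_+(z_j-x_j)\le\sum_{j\le r}(w_j-2)_+h_j$ gives (9). ∎

## IV. Sharp Conditions for Fractional Regularization

Whenever we call $\mathcal X$ a minimizer, we refer to problem (1) with data $F(\mathcal X)$.

**Definition IV.1 (NSP [1], [11]).** The operator $F$ has the NSP of order $r$ with constant $s\in(0,1)$ if $\sum_{j\le r}\sigma_j(\mathcal H)\le s\sum_{j>r}\sigma_j(\mathcal H)$ for all $\mathcal H\in\mathcal N(F)$.

**Lemma IV.1.** Let $\mathcal X\ne\mathcal O$ have tubal rank at most $r$. If $k\le r$ and $\mathcal Z=\mathcal X+\mathcal H\ne\mathcal O$, then
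$$\|\mathcal Z\|_*-\rho\|\mathcal Z\|_{p,k}\ge\Delta_{\rho g(\mathcal Z)}(\mathcal H).\tag{10}$$
Under the NSP of order $r$ with constant $s$, every $\mathcal H\in\mathcal N(F)$ and every $w$ as in (7) satisfy
$$\Delta_w(\mathcal H)\ge\frac{1-s\max\{1,w_1-1\}}{1+s}\,\|\mathcal H\|_*.\tag{11}$$

*Proof.* For $w=\rho g(\mathcal Z)$, (5) gives $\|\mathcal Z\|_{[w]}=\rho\|\mathcal Z\|_{p,k}$ and $\|\mathcal X\|_{[w]}\le\|\mathcal X\|_*$. Thus (9) implies (10). The NSP says that $\|\mathcal H\|_{(r)}\le\frac{s}{1+s}\|\mathcal H\|_*$, so (8) implies (11). ∎

**Theorem IV.1 (sharp NSP thresholds).** Let $\mathcal X\ne\mathcal O$ have tubal rank at most $r$, and let $s\in(0,1)$. In (I) and (II), assume that $F$ has the NSP of order $r$ with constant $s$.

**(I)** Suppose $k\le r$ or $p\ge2$. If $s(\rho-1)<1$, then $\mathcal X$ is the unique global minimizer.

**(II)** Suppose $k\le r$ or $p>1$. If $s(\kappa-1)<1$, then $\mathcal X$ is a strict local minimizer.

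**(III)** Both thresholds are sharp for every $\mathcal X$. If $s(\rho-1)>1$, then after padding $\mathcal X$ with enough zero horizontal and lateral slices, there is an operator with the NSP of order $r$ and constant $s$ for which $\mathcal X$ is not a global minimizer. If $s(\kappa-1)>1$, there is one for which $\mathcal X$ is not a local minimizer.

The proof is in Appendix A. For TNK, the theorem replaces (3) by $s<\min\{1,1/(\rho-1)\}$. In particular, every $s<1$ suffices when $r/2\le k\le r$, whereas (3) always requires $s<1/2$.

Sparse recovery by $\ell_1/\ell_p$ is the case $n_3=1$, $k=n$, with $\mathcal X$ diagonal and all off-diagonal entries measured. The examples in (III) are then diagonal too. So the constant $1/(\kappa+1)$ of [10] improves to the sharp value $\min\{1,1/(\kappa-1)\}$.

Even with the best constant, the NSP is only a sufficient condition for a given operator. For TNK we can give the exact condition. Let $\Gamma_\theta=\Delta_w$, where $w$ has $k$ entries $1+\theta$ and $r-k$ zeros. Explicitly,
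$$\Gamma_\theta(\mathcal H)=\begin{cases}\displaystyle\sum_{j>r+k}h_j-\sum_{j\le r-k}h_j-\theta\sum_{j=r-k+1}^{r}(h_j-h_{j+k}),&0\le\theta\le1,\\[4mm]\displaystyle\sum_{j>r}h_j-\sum_{j=k+1}^rh_j-\theta\sum_{j\le k}h_j,&\theta\ge1.\end{cases}\tag{12}$$
This quantity is nonincreasing in $\theta$.

**Theorem IV.2 (exact condition for TNK).** Let $p=1$, $k<r$ and $0<\theta\le r/k-1$. Let $\mathfrak C_\theta$ be the set of nonzero tensors with tubal rank at most $r$ and $\rho\le1+\theta$.

**(I)** Every $\mathcal X\in\mathfrak C_\theta$ is the unique global minimizer if and only if $\Gamma_\theta(\mathcal H)>0$ for all nonzero $\mathcal H\in\mathcal N(F)$.

**(II)** The following are equivalent:

- every $\mathcal X\in\mathfrak C_\theta$ is a local minimizer;
- every $\mathcal X\in\mathfrak C_\theta$ is a global minimizer;
- $\Gamma_\theta\ge0$ on $\mathcal N(F)$.

The proof is in Appendix B. For $\theta=r/k-1$, the class $\mathfrak C_\theta$ contains all nonzero tensors of tubal rank at most $r$. In the omitted case $k=r$, all these tensors have the smallest possible ratio, namely $1$.

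**Remark IV.1.** TNN minimization recovers all tensors of tubal rank at most $r$ exactly when $\Gamma_1>0$ on $\mathcal N(F)\setminus\{\mathcal O\}$, as in [7]. Sufficiency is (9) with $w=0$, and necessity follows by taking $-\mathcal X$ to be the rank-$r$ truncation of $\mathcal H$. Hence, for $r/2\le k<r$, uniform recovery by TNN implies uniform recovery by TNK. For $k\le r/2$ the converse holds. At $k=r/2$ the two models succeed for the same operators.

**Theorem IV.3 (optimal number of measurements).** Let $k\le r$, let $F$ take values in $\mathbb R^m$, and put
$$K=\frac{r^2}{k^{\min\{1,2/p\}}},\qquad m_*=n_3N\min\{n,K\}.$$

**(I)** Suppose $F$ has independent standard Gaussian coefficients and $m\ge Cm_*$. With probability at least $1-e^{-m/8}$, every nonzero tensor of tubal rank at most $r$ is the unique global minimizer.

**(II)** For any $F$ with $m<m_*/64$, some nonzero tensor of tubal rank at most $r$ is not a strict local minimizer.

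**(III)** The NSP of order $r$ with constant $s\le1/3$ forces $m\ge n_3N\min\{n,r/s^2\}/16$.

The proof is in Appendix C. For TNK with $r\ge2k$, condition (3) covers all tensors of tubal rank $r$ only if $s<k/(r+k)$. By (III), this costs order $n_3N\min\{n,r^3/k^2\}$ measurements. The true requirement has order $n_3N\min\{n,r^2/k\}$.

## V. TNPK-Based Low-Rank Tensor Completion

Now let $F=\mathcal P_\Omega$ retain the entries indexed by $\Omega$. If an entry $\omega$ is missing, the coordinate tensor $e_\omega$ lies in $\mathcal N(F)$ and has tubal rank one. The NSP therefore fails, and neither the theorem of [1] nor Theorem IV.1 applies. Moreover, the ratio at $\mathcal X+te_\omega$ tends to $1$ as $t\to\infty$. So when $\rho>1$, only local optimality is possible.

Let $\mathcal X=\mathcal U*_L\mathcal S*_L\mathcal V^*$ be a skinny t-SVD with $r=\operatorname{rank}_t(\mathcal X)$ columns. We call $\mathcal X$ *$\mu$-incoherent* if every horizontal slice of $\mathcal U$ and $\mathcal V$ has squared Frobenius norm at most $\mu r/n$. Put $D=(n_1+n_2)n_3$ and $\Lambda=\max_{i,l}|L_{il}|^2\ge1$. We have $\Lambda=1$ for the DFT and $\Lambda\le2$ for the DCT.

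**Theorem V.1 (completion).** Let $k\le r$, and let $\Omega$ contain each entry independently with probability $q$.

**(I)** Suppose $\mathcal X$ is $\mu$-incoherent and $\sigma_1(\bar X^{(i)})>\dots>\sigma_{k+1}(\bar X^{(i)})$ for every $i$. If
$$q\ge C\Lambda\,\frac{\mu r}{n}\,(\kappa^2+\log D)\log D,\tag{13}$$
then $\mathcal X$ is a strict local minimizer with probability at least $1-D^{-5}$.

**(II)** Let $\mu\ge1$ be such that $n/(\mu r)$ is an integer. For any singular values $x_1>\dots>x_r>0$ with $\kappa\ge4$, there is a tensor with these singular values that satisfies the assumptions on $\mathcal X$ in (I) and has the following property. If $q\le\frac1{200}\min\{1,\kappa^2\mu r/n\}$, then with probability at least $0.9$ it is not a local minimizer.

The proof is in Appendix D. For the DFT and DCT with $\kappa\ge4$, the two bounds match up to logarithmic factors. We do not claim that these factors are optimal; a single logarithm suffices for the matrix nuclear norm [15].

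## VI. Examples

*1) Large $k$.* Take $p=1$, $n=100$, $r=20$ and $k=18$, as in the synthetic experiments of [1]. To cover all tensors of tubal rank $20$, condition (3) requires $s<9/19$. Theorem IV.1 allows every $s<1$.

Theorem IV.2 goes further. Let $\mathcal N(F)$ be spanned by a tensor with $20$ singular values equal to $1$ and $80$ equal to $0.1$. Then $\Gamma_1=-12$, so the NSP fails and TNN does not recover uniformly. However, $\Gamma_{1/9}=6.2-2-1.8>0$, so TNK recovers every nonzero tensor of tubal rank at most $20$.

*2) Small $k$.* Take $k=1$ and $n\ge r^3\ge8$. Using (3) for all tensors of tubal rank $r$ costs order $n_3Nr^3$ measurements. Theorem IV.3 shows that order $n_3Nr^2$ is necessary and sufficient.

## VII. Conclusions

We have determined the sharp NSP thresholds for TNPK, the exact uniform recovery condition for TNK, and the optimal order of the number of measurements. We have also proved a local guarantee for completion. These results concern minimizers of (1) and do not assert that a particular algorithm reaches them. It remains to find the global threshold for $k>r$ and $p<2$, and to remove the singular value gaps from Theorem V.1.

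## Appendix A: Proof of Theorem IV.1

The following lemma is needed only when $k>r$. For a nonincreasing vector, $\|\cdot\|_{(a)}$ denotes the sum of the first $a$ entries.

**Lemma A.1.** Let $p\ge2$. Let $x,z$ be nonzero, nonnegative and nonincreasing, with $x_j=0$ for $j>r$, and put $\rho=\|x\|_1/\|x\|_p$. If
$$\|z\|_1-\rho\|z\|_{(a)}>\|x\|_1-\rho\|x\|_{(a)}\qquad(a=0,\dots,r),$$
then $\|z\|_1>\rho\|z\|_p$.

*Proof.* Scale both vectors so that $\|z\|_1=1$. The case $a=0$ gives $\beta:=\|x\|_1<1$. Put $\lambda=1/\rho$ and $y=x+(1-\beta)\lambda e_1\in\mathbb R^r$. The other hypotheses say that $\|z\|_{(a)}<\|y\|_{(a)}$ for $1\le a\le r$.

In particular $z_1<1$, so $z$ has at least two nonzero entries. Increasing $z_1$ slightly therefore lowers $\|z\|_1/\|z\|_p$ strictly, and it preserves the hypotheses. So it suffices to prove the non-strict conclusion $\|z\|_p\le\lambda$.

For $0\le l<r$, let $t_l$ be the mean of $y_{l+1},\dots,y_r$. For $t\in[t_{r-1},t_0]$, define $v(t)\in\mathbb R^r$ by its partial sums
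$$\|v(t)\|_{(a)}=\min\{\|y\|_{(a)},\ \|y\|_1-(r-a)t\}.$$
These are concave in $a$, so $v(t)$ is nonincreasing. Its last entry is $t$, and it is affine in $t$ between consecutive points $t_l$. Since $p\ge2$, the function
$$G(t)=\|v(t)\|_p^p+(1-\beta)(1-\lambda)t^{p-1}$$
is convex on each of these intervals.

Take $t=\max\{z_r,y_r\}\in[t_{r-1},t_0]$. Then $\|z\|_{(a)}\le\|v(t)\|_{(a)}$ for $a\le r$. Indeed, $v(y_r)=y$, and if $t=z_r$ we use $\|z\|_{(a)}\le\|z\|_{(r)}-(r-a)t$. The function $\varphi(\xi)=(\xi^p-t^{p-1}\xi)_+$ is convex and nondecreasing on $[0,\infty)$ and vanishes on $[0,t]$. Weak majorization gives
$$\|z\|_p^p\le t^{p-1}+\sum_{j\le r}\varphi(z_j)\le t^{p-1}+\sum_{j\le r}\varphi(v_j(t))=G(t).$$
It remains to show that $G(t_l)\le\lambda^p$ for each $l$.

For $l=0$, the vector $v(t_0)$ is constant, so $G(t_0)=t_0^{p-1}\le r^{1-p}\le\lambda^p$.

For $l\ge1$, let $u$ be $x/\beta$ with entries $l+1,\dots,r$ replaced by their mean. Then $\|u\|_1=1$, $\|u\|_p\le\lambda$, $t_l=\beta u_r$ and $v(t_l)=\beta u+(1-\beta)\lambda e_1$. Put $S=\sum_{j\ge2}u_j^p$. Since $u_1\le\lambda$, we have $(1-\lambda)u_r^{p-1}\le(1-u_1)u_r^{p-1}\le S$. Convexity in the first coordinate and $\beta^{p-1}\le\beta$ give
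$$G(t_l)\le\beta u_1^p+(1-\beta)\lambda^p+\beta^pS+(1-\beta)\beta^{p-1}S\le\beta\|u\|_p^p+(1-\beta)\lambda^p\le\lambda^p.\qquad∎$$

*Proof of Theorem IV.1.* For (I) and (II), let $\mathcal H\in\mathcal N(F)$ be nonzero and put $\mathcal Z=\mathcal X+\mathcal H$. The NSP excludes $\mathcal H=-\mathcal X$, so $\mathcal Z\ne\mathcal O$.

(I) If $k\le r$, the weights $w=\rho g(\mathcal Z)$ satisfy $w_1\le\rho$. Then (10) and (11) give $\|\mathcal Z\|_*>\rho\|\mathcal Z\|_{p,k}$.

If $k>r$ and $p\ge2$, apply (9) and (11) to the weights with $a$ entries $\rho$ and $r-a$ zeros, for $0\le a\le r$. This verifies the hypotheses of Lemma A.1 for $\sigma(\mathcal X)$ and $\sigma(\mathcal Z)$. Hence $\|\mathcal Z\|_*>\rho\|\sigma(\mathcal Z)\|_p\ge\rho\|\mathcal Z\|_{p,k}$.

(II) As $\mathcal H\to\mathcal O$, we have $\rho g_1(\mathcal Z)\to\kappa$. For $k\le r$, (10) and (11) therefore give some $c>0$ such that
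$$\|\mathcal Z\|_*-\rho\|\mathcal Z\|_{p,k}\ge c\|\mathcal H\|_*$$
for all small $\mathcal H\in\mathcal N(F)$.

For $k>r$, use this bound with $r$ in place of $k$, which changes neither $\rho$ nor $\kappa$. Weyl's inequality gives $\sigma_j(\mathcal Z)\le\|\mathcal H\|_*$ for $j>r$. Thus $\|\mathcal Z\|_{p,k}=\|\mathcal Z\|_{p,r}+O(\|\mathcal H\|_*^p)$, and the error is negligible because $p>1$.

(III) Choose $\gamma>1/s$ with $1+\gamma<\rho$ in the global case, or $1+\gamma<\kappa$ in the local case. Pad $\mathcal X$ so that $n\ge r+M$, and take a full t-SVD $\mathcal X=\mathcal U*_L\mathcal S*_L\mathcal V^*$. Let $\mathcal D$ be f-diagonal, with first diagonal tube $\mathcal S(1,1,:)$, tubes $r+1,\dots,r+M$ equal to $(\gamma/M)\mathcal S(1,1,:)$, and all other tubes zero. Choose $F$ whose null space is spanned by $\mathcal H=\mathcal U*_L\mathcal D*_L\mathcal V^*$.

Put $x=\sigma(\mathcal X)$. For $M\ge\gamma$, the nonzero singular values of $\mathcal H$ are $x_1$ and $M$ copies of $\gamma x_1/M$. The NSP ratio tends to $1/\gamma<s$ as $M\to\infty$, so $F$ has the required NSP for large $M$.

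For $t>0$, we have $\|\mathcal X+t\mathcal H\|_*=\|\mathcal X\|_*+(1+\gamma)tx_1$, and $\sigma(\mathcal X+t\mathcal H)\ge x+tx_1e_1$ entrywise. With (5), this gives
$$\rho\|\mathcal X+t\mathcal H\|_{p,k}\ge\max\{\rho tx_1,\ \|\mathcal X\|_*+\kappa tx_1\}.$$
If $1+\gamma<\rho$, the objective is below $\rho$ for large $t$. If $1+\gamma<\kappa$, it is below $\rho$ for every $t>0$. ∎

## Appendix B: Proof of Theorem IV.2

*Sufficiency.* For $\mathcal X\in\mathfrak C_\theta$ and $\mathcal Z=\mathcal X+\mathcal H\ne\mathcal O$, (10) gives
$$\|\mathcal Z\|_*-\rho\|\mathcal Z\|_{(k)}\ge\Gamma_{\rho-1}(\mathcal H)\ge\Gamma_\theta(\mathcal H).$$
So $\Gamma_\theta\ge0$ implies global optimality, and strict positivity implies uniqueness.

*Necessity.* Fix a nonzero $\mathcal H\in\mathcal N(F)$ and put $\xi=\theta k/(r-k)\in(0,1]$. For small $\tau\ge0$ we construct $\mathcal X_\tau$ whose transformed slices all have rank $r$, with $k$ singular values $1$ and $r-k$ singular values $\xi$. Its ratio is then $1+\theta$. For small $t>0$ and $\tau\in\{0,t\}$, it will satisfy
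$$\|\mathcal X_\tau+t\mathcal H\|_*-(1+\theta)\|\mathcal X_\tau+t\mathcal H\|_{(k)}=t\,\Gamma_\theta(\mathcal H)+\varepsilon,\tag{14}$$
where $\varepsilon=0$ if $\tau=t$, and $\varepsilon=O(t^2)$ if $\tau=0$.

This proves both parts. If $\Gamma_\theta(\mathcal H)\le0$, then $\mathcal X_t$ is not the unique global minimizer. If $\Gamma_\theta(\mathcal H)<0$, then $\mathcal X_0$ is not a local minimizer.

We describe each slice in the singular bases given by a t-SVD of $\mathcal H$. In these bases $\bar H^{(i)}$ is diagonal, with entries $\eta_1\ge\eta_2\ge\cdots$. Our matrices are real and depend on the slice only through $\eta$. For the DFT they therefore respect conjugate symmetry, and $\mathcal X_\tau$ is real.

*Case $\theta\ge1$.* Use the diagonal matrix with $k$ entries $1$ followed by $r-k$ entries $-\xi$. After adding $t\bar H^{(i)}$, the singular values are $1+t\eta_j$ for $j\le k$, $\xi-t\eta_j$ for $k<j\le r$, and $t\eta_j$ for $j>r$. The first $k$ are the largest. Averaging over slices gives (14) with $\varepsilon=0$.

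*Case $\theta<1$.* Put $-\xi$ in the first $r-k$ diagonal positions. For each $j$ with $r-k<j\le r$, set $\alpha=\eta_j$ and $\beta=\eta_{j+k}$. If $\beta=0$, which includes the case $j+k>n$, put $1$ in position $(j,j)$. Otherwise, in rows and columns $\{j,j+k\}$, put the block $vv^T\operatorname{diag}(1,-1)$, where $v\ge0$ is the unit vector with
$$v_2^2=\frac{\beta(1+\tau\alpha)}{\alpha+\beta}.$$
This is possible when $\tau\beta\le1$. All remaining entries are zero.

The perturbed block has the same singular values as the symmetric matrix $vv^T+t\operatorname{diag}(\alpha,-\beta)$. That matrix has trace $1+t(\alpha-\beta)$ and determinant $t(\tau-t)\alpha\beta$. Its singular values are therefore $1+t(\alpha-\beta)$ and $0$, exactly if $\tau=t$ and up to $O(t^2)$ if $\tau=0$.

To this accuracy, the $k$ largest singular values of the slice are $1+t(\eta_j-\eta_{j+k})$ for $r-k<j\le r$. The other nonzero ones are $\xi-t\eta_j$ for $j\le r-k$ and $t\eta_j$ for $j>r+k$. Averaging over slices gives (14). ∎

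## Appendix C: Proof of Theorem IV.3

The lower bounds use a tensor and Ky Fan version of a Gelfand width estimate for Schatten classes; compare [16].

**Lemma C.1.** Let $1\le a\le n$ and $b\ge4$. If $\|\mathcal H\|_*\ge b\|\mathcal H\|_{(a)}$ on $\mathcal N(F)$, then $m\ge n_3N\min\{n/2,ab^2/16\}$.

*Proof.* We may assume $\delta:=m/(n_1n_2n_3)\le1/2$. Let the transformed slices of $\mathcal E$ be independent uniform partial permutation matrices of rank $a$, whose nonzero entries carry independent random signs. For the DFT, draw one slice from each nonreal conjugate pair with uniform phases instead of signs, and conjugate it to obtain the other.

Every slice has $a$ singular values equal to $1$, so $\|\mathcal E\|_*=\|\mathcal E\|_F^2=a$. The transformed entries are pairwise orthogonal random variables with second absolute moment $a/(n_1n_2)$. Hence $\mathbb E\langle\mathcal A,\mathcal E\rangle^2=a\|\mathcal A\|_F^2/(n_1n_2n_3)$ for every $\mathcal A$.

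Let $\Pi$ be the orthogonal projection onto $\mathcal N(F)^\perp$. Some realization has $\|\Pi\mathcal E\|_F^2\le\delta a$. Then $\mathcal H=\mathcal E-\Pi\mathcal E\in\mathcal N(F)$ satisfies
$$\|\mathcal H\|_{(a)}\ge\langle\mathcal E,\mathcal H\rangle\ge a/2,\qquad\|\mathcal H\|_*\le a+\sqrt{n\delta a},$$
where the second bound uses (4). Thus $\sqrt{n\delta/a}\ge b/2-1\ge b/4$. Since $n\delta=m/(n_3N)$, the claim follows. ∎

*Proof of Theorem IV.3.* (I) If $K\ge n$, then $m\ge n_1n_2n_3$ and $F$ is almost surely injective. Otherwise we reduce to a norm ratio on the null space, as in [9], [12]. Hölder's inequality and (4) give $\rho\le rk^{-1/p}$ and $\rho\|\mathcal H\|_{p,k}\le\sqrt K\|\mathcal H\|_F$. Since $r\le K$, (5), (8) and (10) yield, for $\mathcal Z=\mathcal X+\mathcal H\ne\mathcal O$,
$$\|\mathcal Z\|_*-\rho\|\mathcal Z\|_{p,k}\ge\|\mathcal H\|_*-2\|\mathcal H\|_{(r)}-\rho\|\mathcal H\|_{p,k}\ge\|\mathcal H\|_*-3\sqrt K\|\mathcal H\|_F.$$
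It suffices that $\mathcal N(F)$ avoid $S=\{\mathcal H:\|\mathcal H\|_F=1,\ \|\mathcal H\|_*\le3\sqrt K\}$.

Let $\mathcal G$ be a standard Gaussian tensor. Gordon's theorem [17], with Gaussian concentration, gives
$$\min_{\mathcal H\in S}\|F(\mathcal H)\|_2\ge\sqrt{m-1}-\mathbb E\sup_{\mathcal H\in S}\langle\mathcal G,\mathcal H\rangle-u$$
with probability at least $1-e^{-u^2/2}$.

The real and imaginary parts of $\bar G^{(i)}$ are standard Gaussian matrices scaled by at most $\sqrt{n_3}$. Hence $\mathbb E\|\bar G^{(i)}\|\le\tau:=4\sqrt{n_3N}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|\bar G^{(i)}\|\le n_3$. Cap the singular values of each slice at $\tau$ to write $\mathcal G=\mathcal G_1+\mathcal G_2$, with
$$\|\mathcal G_1\|\le\tau,\qquad\mathbb E\|\mathcal G_2\|_F^2\le n\max_i\mathbb E(\|\bar G^{(i)}\|-\tau)_+^2\le nn_3.$$
The expected supremum is at most $3\tau\sqrt K+\sqrt{nn_3}\le13\sqrt{m_*}$. Taking $u=\sqrt m/2$ and $C$ large proves (I).

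(II) Suppose all nonzero tensors of tubal rank at most $r$ are strict local minimizers. Then $m\ge n_3Nr$. Otherwise $\mathcal N(F)$ would contain a nonzero tensor supported on $r$ lateral or $r$ horizontal slices, and its positive multiples would be feasible with the same ratio.

Fix $\mathcal H\in\mathcal N(F)$ and a positive nonincreasing $x\in\mathbb R^r$. Let $\mathcal X$ have the singular tensors of $\mathcal H$ and singular values $x$ in every slice. Then $\sigma(\mathcal X+t\mathcal H)=x+t\sigma(\mathcal H)$ for $t>0$. Local optimality and (5) imply
$$\|\mathcal H\|_*\ge\rho\|\mathcal H\|_{[g(\mathcal X)]}.$$
We deduce $\|\mathcal H\|_*\ge b\|\mathcal H\|_{(a)}$ on $\mathcal N(F)$ with the following choices.

- For $p\le2$, take $x=(1,\dots,1)$. This gives $a=k$ and $b=r/k$, so $ab^2=K$.
- For $p>2$, take $x=(k^{1/p},1,\dots,1)$. Then $\kappa\ge rk^{1-1/p}/(2k-1)$, which allows $a=1$ and $b=\sqrt K/2$.

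If $b\ge4$, Lemma C.1 gives $m\ge m_*/64$. If $b<4$, then $K\le64r$ in both cases, and $m\ge n_3Nr$ gives the same bound.

(III) Apply Lemma C.1 with $a=r$ and $b=1+1/s$. ∎

## Appendix D: Proof of Theorem V.1

We use the golfing scheme of Gross [18] with the row and column norms of Chen [19]; see [3] for TNN completion. Here the certificate must approximate a tensor that also contains the derivative of the denominator.

Put $\nu=\Lambda\mu r/n$ and $w=\rho g(\mathcal X)$. Let $\mathcal W$ have all transformed slices equal to $\operatorname{diag}(w_1,\dots,w_r)$. Omitting the symbol $*_L$, define
$$\mathcal E=\mathcal U(\mathcal I-\mathcal W)\mathcal V^*,\qquad P^\perp\mathcal Z=(\mathcal I-\mathcal U\mathcal U^*)\mathcal Z(\mathcal I-\mathcal V\mathcal V^*),\qquad P=\mathrm{Id}-P^\perp.$$
Let $\|\mathcal Z\|_\infty$ be the largest absolute entry, and let $\|\mathcal Z\|_{\infty,2}$ be the largest Frobenius norm of a horizontal or lateral slice. Set
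$$\|\mathcal Z\|_\diamond=\sqrt\Lambda\,\max\{\|\mathcal Z\|_\infty/\nu,\ \|\mathcal Z\|_{\infty,2}/\sqrt\nu\}.$$
Since $\|\mathcal I-\mathcal W\|\le\kappa$, incoherence and the Cauchy–Schwarz inequality give $\|\mathcal E\|_\infty\le\kappa\sqrt\Lambda\,\mu r/n$ and $\|\mathcal E\|_{\infty,2}\le\kappa\sqrt{\mu r/n}$. Thus $\|\mathcal E\|_\diamond\le\kappa$.

**Lemma D.1.** Let $0<\epsilon\le1$. Sample $\Omega'$ at rate $q'\ge C_0\nu\epsilon^{-2}\log D$, and put $R=\mathcal P_{\Omega'}/q'-\mathrm{Id}$. For fixed $\mathcal Z$, with probability at least $1-D^{-10}$,
$$\|PRP\|\le\epsilon,\qquad\|R\mathcal Z\|\le\epsilon\|\mathcal Z\|_\diamond,\qquad\|PR\mathcal Z\|_\diamond\le\epsilon\|\mathcal Z\|_\diamond.$$

*Proof.* We use the matrix Bernstein inequality [20, Theorem 1.6]. Let $S_\omega$ be independent centered $d_1\times d_2$ matrices with $\|S_\omega\|\le B$, and let $\sum\mathbb ES_\omega S_\omega^*$ and $\sum\mathbb ES_\omega^*S_\omega$ have norm at most $v$. Then
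$$\Pr\Big(\Big\|\sum S_\omega\Big\|\ge\epsilon\Big)\le(d_1+d_2)\exp\Big(-\frac{\epsilon^2}{2v+2B\epsilon/3}\Big).$$

Normalize $\|\mathcal Z\|_\diamond=1$. We have $R\mathcal Z=\sum_\omega\xi_\omega\mathcal Z_\omega e_\omega$, where the $\xi_\omega$ are independent and centered, with $|\xi_\omega|\le1/q'$ and $\mathbb E\xi_\omega^2\le1/q'$. For $\omega=(a,b,l)$, the transformed slices of $e_\omega$ are $L_{il}e_ae_b^T$. Hence $\|Pe_\omega\|_F^2\le2\nu$.

Fix a horizontal index $a'$. The two terms in $Pe_\omega=e_\omega\mathcal V\mathcal V^*+\mathcal U\mathcal U^*e_\omega(\mathcal I-\mathcal V\mathcal V^*)$ have orthogonal row spaces in each transformed slice. Therefore
$$\|(Pe_\omega)(a',:,:)\|_F^2\le c_a:=\nu\mathbf 1_{a=a'}+\frac{\Lambda}{n_3}\sum_i\big|(\bar U^{(i)}\bar U^{(i)*})_{a'a}\big|^2,\qquad\sum_ac_a\le2\nu.$$
Lateral slices behave in the same way. These estimates give the following parameters.

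| Random sum | Bound on $q'B$ | Bound on $q'v$ |
|---|---|---|
| $PRP=\sum\xi_\omega Pe_\omega\otimes Pe_\omega$ | $2\nu$ | $2\nu$ |
| Block diagonal matrix of the transformed slices of $R\mathcal Z$ | $\sqrt\Lambda\lVert\mathcal Z\rVert_\infty$ | $\Lambda\lVert\mathcal Z\rVert_{\infty,2}^2$ |
| One entry of $(\sqrt\Lambda/\nu)PR\mathcal Z$ | $2\sqrt\Lambda\lVert\mathcal Z\rVert_\infty$ | $2\Lambda\lVert\mathcal Z\rVert_\infty^2/\nu$ |
| One horizontal or lateral slice of $\sqrt{\Lambda/\nu}\,PR\mathcal Z$, as a vector | $\sqrt{2\Lambda}\lVert\mathcal Z\rVert_\infty$ | $2\Lambda\lVert\mathcal Z\rVert_{\infty,2}^2$ |

Every bound in the table is at most $2\nu$. All dimensions, and the number of entries and slices, are $O(D^2)$. A union bound completes the proof for large $C_0$. ∎

*Proof of Theorem V.1.* (I) Let $J=\lceil\log_2D\rceil+1$, $\epsilon_1=1/(4\kappa)$, and $\epsilon_j=1/2$ for $2\le j\le J$. Put $q_j=C_0\nu\epsilon_j^{-2}\log D$. By (13), $\sum_jq_j\le q$. We can therefore couple $\Omega$ with mutually independent samples $\Omega_j$ of rates $q_j$ so that $\bigcup_j\Omega_j\subset\Omega$. With $R_j=\mathcal P_{\Omega_j}/q_j-\mathrm{Id}$, define
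$$\mathcal Z_0=\mathcal E,\qquad\mathcal Z_j=-PR_j\mathcal Z_{j-1},\qquad\mathcal Y=\sum_{j=1}^Jq_j^{-1}\mathcal P_{\Omega_j}\mathcal Z_{j-1}.$$
Then $\mathcal Y$ is supported on $\Omega$, $P\mathcal Y=\mathcal E-\mathcal Z_J$, and $P^\perp\mathcal Y=\sum_jP^\perp R_j\mathcal Z_{j-1}$.

Apply Lemma D.1 conditionally at each step, and once to $\Omega$ with $\epsilon=1/2$. The total failure probability is at most $(J+1)D^{-10}\le D^{-5}$. On the remaining event, both $\|\mathcal Z_j\|_\diamond$ and $\|R_j\mathcal Z_{j-1}\|$ are at most $2^{-j-1}$. Since $\nu\le q$,
$$\|P^\perp\mathcal Y\|\le\frac12,\qquad\|\mathcal Z_J\|_F\le2^{-J-1}\sqrt{n_1\nu}\le\frac14\sqrt{\frac{q}{2n_3}}.$$

Let $\mathcal P_\Omega\mathcal H=\mathcal O$. The first bound of Lemma D.1 for $\Omega$, together with (4), gives
$$\sqrt{q/2}\,\|P\mathcal H\|_F\le\|\mathcal P_\Omega P\mathcal H\|_F\le\|P^\perp\mathcal H\|_F\le\sqrt{n_3}\,\|P^\perp\mathcal H\|_*.\tag{15}$$
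Since $\langle\mathcal Y,\mathcal H\rangle=0$, it follows that
$$\langle\mathcal E,\mathcal H\rangle=\langle\mathcal Z_J,P\mathcal H\rangle-\langle P^\perp\mathcal Y,P^\perp\mathcal H\rangle\ge-\tfrac34\|P^\perp\mathcal H\|_*.$$

The leading $k$ singular values of each slice of $\mathcal X$ are simple and positive. Hence $\rho\|\cdot\|_{p,k}$ is differentiable at $\mathcal X$, with gradient $\mathcal U\mathcal W\mathcal V^*$. The nuclear norm satisfies the subgradient inequality
$$\|\mathcal X+\mathcal H\|_*\ge\|\mathcal X\|_*+\langle\mathcal U\mathcal V^*,\mathcal H\rangle+\|P^\perp\mathcal H\|_*.$$
Combining these facts yields
$$\|\mathcal X+\mathcal H\|_*-\rho\|\mathcal X+\mathcal H\|_{p,k}\ge\tfrac14\|P^\perp\mathcal H\|_*-o(\|\mathcal H\|_F).$$
By (15), $\|P^\perp\mathcal H\|_*$ is at least a fixed positive multiple of $\|\mathcal H\|_F$. So $\mathcal X$ is a strict local minimizer.

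(II) Put $n'=n/(\mu r)$. Let $u_j\in\mathbb R^{n_1}$ and $v_j\in\mathbb R^{n_2}$ be the normalized indicator vectors of the $j$-th block of $n'$ consecutive indices. Let every transformed slice of $\mathcal X$ equal $\sum_{j\le r}x_ju_jv_j^T$. This tensor is $\mu$-incoherent and has the required gaps.

Let $\mathcal E_1$ have all transformed slices equal to $u_1v_1^T$. Put $\mathcal H=\mathcal E_1-\mathcal P_\Omega\mathcal E_1$ and $\zeta=\|\mathcal P_\Omega\mathcal E_1\|_F^2$. Then $\mathcal P_\Omega\mathcal H=\mathcal O$ and $\mathbb E\zeta=q$. Both $\mathcal H$ and $\mathcal P_\Omega\mathcal E_1$ are supported on the first $n'\times n'$ block. By (4) and (5), for $t>0$,
$$\|\mathcal X+t\mathcal H\|_*\le\|\mathcal X\|_*+t\big(1+\sqrt{n'\zeta}\big),$$
$$\rho\|\mathcal X+t\mathcal H\|_{p,k}\ge\langle\mathcal U\mathcal W\mathcal V^*,\mathcal X+t\mathcal H\rangle=\|\mathcal X\|_*+t\kappa(1-\zeta).$$
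By Markov's inequality, $\zeta\le\frac1{20}\min\{1,\kappa^2/n'\}$ with probability at least $0.9$. In that event $1+\sqrt{n'\zeta}\le\kappa/2<\kappa(1-\zeta)$, so the objective is below $\rho$ for every $t>0$. ∎

## References

[1] S. Fan, F. Zhang, J. Wang, X.-L. Zhao, and T. Huang, "Low-rank tensor completion based on fractional regularization with Ky Fan $p$-$k$ norm," arXiv:2606.19046, 2026.

[2] M. E. Kilmer, K. Braman, N. Hao, and R. C. Hoover, "Third-order tensors as operators on matrices: A theoretical and computational framework with applications in imaging," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013.

[3] C. Lu, X. Peng, and Y. Wei, "Low-rank tensor completion with a new tensor nuclear norm induced by invertible linear transforms," in *Proc. CVPR*, 2019.

[4] P. Yin, Y. Lou, Q. He, and J. Xin, "Minimization of $\ell_{1-2}$ for compressed sensing," *SIAM J. Sci. Comput.*, vol. 37, 2015.

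[5] W. Chen and P. Li, "Truncated sparse approximation property and truncated $q$-norm minimization," arXiv:1806.10788, 2018.

[6] W. Dinkelbach, "On nonlinear fractional programming," *Management Sci.*, vol. 13, 1967.

[7] S. Oymak and B. Hassibi, "New null space results and recovery thresholds for matrix rank minimization," arXiv:1011.6326, 2010.

[8] Y. Rahimi, C. Wang, H. Dong, and Y. Lou, "A scale-invariant approach for sparse signal recovery," *SIAM J. Sci. Comput.*, vol. 41, 2019.

[9] Y. Xu, A. Narayan, H. Tran, and C. G. Webster, "Analysis of the ratio of $\ell_1$ and $\ell_2$ norms in compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 55, 2021.

[10] L. Yu and N.-J. Huang, "Sparse recovery via $\ell_p^p/\ell_q^p$ ratio minimization: Theory and algorithm," arXiv:2605.25397, 2026.

[11] H. Zheng, Y. Lou, G. Tian, and C. Wang, "A scale-invariant relaxation in low-rank tensor recovery with an application to tensor completion," *SIAM J. Imaging Sci.*, vol. 17, 2024.

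[12] Z. Zhou and J. Yu, "Minimization of the $q$-ratio sparsity with $1<q\le\infty$ for signal recovery," *Signal Process.*, vol. 189, 2021.

[13] Y. Zhao, Y. Hu, and H. Wang, "A unified fractional regularization framework for sparse recovery," arXiv:2604.23184, 2026.

[14] W. Fulton, "Eigenvalues, invariant factors, highest weights, and Schubert calculus," *Bull. Amer. Math. Soc.*, vol. 37, 2000.

[15] E. Hariri, "Optimal matrix completion," arXiv:2611.40571, 2026.

[16] A. Hinrichs, J. Prochno, and J. Vybíral, "Gelfand numbers of embeddings of Schatten classes," arXiv:2011.06554, 2020.

[17] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, 1988.

[18] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

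[19] Y. Chen, "Incoherence-optimal matrix completion," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
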